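# Efficient Algorithms for Non-Gaussian Single Index Models with Arbitrary Links: A Wiener-type Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study high-dimensional single index models with generative priors, where the sensing vectors have i.i.d. non-Gaussian entries with a sub-Gaussian score. Existing efficient algorithms require a first- or second-order link. We ask whether any condition on the link is needed once a correlated initial vector is available. The answer depends on the real zeros of the characteristic function of the entries. If there are none, one tuning-free estimator with a single projection attains the near-optimal statistical rate for every informative link and every signal. If there is one, noisy sparse parities of every size reduce to the problem. More generally, we define an integer $h_*$ from these zeros and the spectrum of the link. A search over $O(n^{h_*})$ sets of coordinates suffices, and statistical query algorithms need $\Omega(n^{h_*})$ queries for every link with bounded likelihood and $h_*\ge1$.

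## Introduction

In a single index model (SIM), a unit vector $\mathbf x^*\in\mathbb R^n$ is observed through

$$y_i=f(\mathbf a_i^T\mathbf x^*,w_i),\qquad i=1,\dots,m, \tag{1}$$

where the link $f$ is unknown. When the sensing vectors have a known non-Gaussian density, Stein's identities relate $\mathbf x^*$ to moments of the data. Chen and Liu (2024) combine these identities with projections onto the range of a generative model. They treat first-order links, for which $\mathbb E f'\ne0$, and second-order links, for which $\mathbb E f''\neq0$. In the second case they assume an initial vector that is positively correlated with the signal.

Does such an initial vector make *every* link tractable? For Gaussian sensing vectors, completeness of the Hermite polynomials gives each informative link a finite order, after a transformation of $y$. For other densities, the order depends on the signal and need not be finite. We show that the answer is governed by the condition in Wiener's Tauberian theorem: the Fourier transform of the density should not vanish.

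### Related Work

**SIMs with score functions:** Score estimators for sparse signals were developed by Yang, Balasubramanian, and Liu (2017) and Yang et al. (2017). Wei, Yang, and Wang (2019) and Chen and Liu (2024) consider generative priors, the latter using the projected power method of Liu et al. (2022). All of these score estimators assume a first- or second-order link.

**Fourier methods in low dimension:** Zhu and Zeng (2006) estimate index spaces by combining Stein's identity with Fourier weights. Our Lemma 1 is a version of their identity, and our matrix (4) is their candidate matrix with a different frequency covariance. They use an isotropic covariance in fixed dimension. What is new here is a covariance of bounded trace, built from the initial vector, and a proof that it retains a dimension-free signal.

**SIMs with general links:** Damian et al. (2024) and Chen et al. (2025) treat links of every order for Gaussian designs. Cornacchia, Mikulincer, and Mossel (2025) show that a random shift of a Gaussian design makes links first-order. For non-Gaussian product designs, Bruna, Pillaud-Vivien, and Zweig (2023) and Young (2026) study gradient methods with known links of low order, mainly for signals without large entries.

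**Hardness results:** Periodic links are known to be hard when their frequency grows with the dimension (Shamir 2018; Song, Zadik, and Bruna 2021). Our hard links do not depend on the dimension. The counting step in our query lower bound follows Blum et al. (1994) and Joshi, Misiakiewicz, and Srebro (2024).

### Contributions

- We give an estimator that uses the first-order score and one projection, and attains the near-optimal rate for every informative link. It requires no moments of $y$, no differentiability of $f$, and no incoherence of $\mathbf x^*$.
- We determine, link by link, the size of the search that precedes the projection, with a matching statistical query lower bound.
- Assuming the hardness of noisy sparse parity, we show that a running-time exponent independent of the link is possible if and only if the characteristic function has no real zero.

## Preliminary

### Notations

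We write $\|\cdot\|$ for the $\ell_2$ norm, $\mathcal S^{n-1}$ for the unit sphere, and $B^k(r)$ for the radius-$r$ ball in $\mathbb R^k$. The vector $\mathbf x_J$ agrees with $\mathbf x$ on $J$ and vanishes elsewhere, and $\mathbf 1_J$ is the indicator vector of $J$. Fourier transforms are $\hat\eta(\xi)=\int e^{\mathrm i\xi t}\eta(t)\,dt$. The range of a generative model $G$ is $\mathcal R(G)$, and $\mathcal P_G$ is a Euclidean projection onto it. As in earlier work, we assume that $\mathcal P_G$ is computed exactly.

### The Assumption on the SIM

**Assumption 1.** *The data are i.i.d. realizations of (1), with $w$ independent of $\mathbf a$, and the following hold.*

- *We have $\mathbf x^*\in\mathcal R(G)\subseteq\mathcal S^{n-1}$ for an $L$-Lipschitz map $G:B^k(r)\to\mathbb R^n$.*
- *We are given a fixed unit vector $\mathbf u$ with $\langle\mathbf u,\mathbf x^*\rangle\ge c_0$, where $c_0\in(0,1)$.*
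- *The entries of $\mathbf a$ are i.i.d. with mean zero, variance one, and a known absolutely continuous density $p_0$. The score $s_0=-p_0'/p_0$ is sub-Gaussian under $p_0$.*
- *The link is measurable and informative: the law $K_t$ of $f(t,w)$ is not the same for almost all $t$.*

The normalization of $p_0$ is additional to the assumptions of Chen and Liu (2024). It keeps the index on a fixed scale as $n$ grows. We write

$$S(\mathbf a)=(s_0(a_j))_{j\le n},\qquad \varphi=\hat p_0,\qquad \Phi(\mathbf v)=\prod_j\varphi(v_j).$$

### The Masking Number

The *spectrum* $\Omega$ of the link consists of all $\xi\ne0$ such that every neighborhood of $\xi$ contains the support of some $\hat\eta\in C_c^\infty$ for which the measure $\int\eta(t)K_t\,dt$ is nonzero. It is nonempty. Otherwise, by a partition of unity, each bounded function $t\mapsto K_t(A)$ would have Fourier transform supported at $0$ and would be constant almost everywhere.

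If $\varphi(\xi x_j^*)=0$, averaging over $a_j$ erases the frequency $\xi$ of the link. The initial vector leaves a part of the signal with squared norm up to $1-c_0^2$ unspecified. This suggests the *masking number*

$$h_*=\max_{\mathbf b\in\ell_2,\ \|\mathbf b\|^2\le1-c_0^2}\ \min_{\xi\in\Omega}\ \#\{j:\varphi(\xi b_j)=0\}. \tag{2}$$

Let $\xi_0\in(0,\infty]$ be the first positive zero of $\varphi$, and let $\omega=\inf_{\xi\in\Omega}|\xi|$. Each coordinate counted in (2) has $|b_j|\ge\xi_0/|\xi|$, so

$$h_*\le\left\lfloor(1-c_0^2)\,\omega^2/\xi_0^2\right\rfloor. \tag{3}$$

## The Algorithm and Theory for Arbitrary Links

The projected power method of Chen and Liu (2024) uses an empirical version of $\mathbb E[yS(\mathbf a)S(\mathbf a)^T]$, which omits the diagonal term of the second-order score. This matrix must be changed even for second-order links. All proofs are in the appendix.

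**Proposition 1.** *Let $p_0$ be a non-Gaussian density satisfying Assumption 1 for which $\varphi$ has no real zero, such as the logistic density. There are $\mathbf x^*\in\mathcal S^1$ and a bounded smooth link with $\mathbb Ef''>0$ such that $\mathbf x^*$ is not an eigenvector of $\mathbb E[yS(\mathbf a)S(\mathbf a)^T]$.*

With $\mathcal R(G)=\mathcal S^1$, two consecutive power iterates therefore cannot both converge to $\mathbf x^*$ as $m\to\infty$. Hence Theorem 2 of Chen and Liu (2024) does not hold as stated. Restoring the diagonal requires conditions on $s_0'$ and covers only second-order links. We use the following identity instead.

**Lemma 1.** *For every $\theta\in\mathbb R$ and $\mathbf v\in\mathbb R^n$, there is $\lambda(\theta,\mathbf v)\in\mathbb C$ such that*

$$\mathbb E\big[e^{\mathrm i\theta y+\mathrm i\mathbf v^T\mathbf a}\,(S(\mathbf a)-\mathrm i\mathbf v)\big]=\lambda(\theta,\mathbf v)\,\mathbf x^*.$$

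Let $\mathbf W(\theta,\mathbf v)$ be the empirical version of the left side. For $J\subseteq[n]$, define

$$\boldsymbol\Sigma_J=\mathbf u\mathbf u^T+\mathrm{Diag}(u_1^4,\dots,u_n^4)+\mathrm{Diag}(\mathbf 1_J).$$

Let $\mathbb E_J$ denote integration over independent $\theta\sim N(0,1)$ and $\mathbf v\sim N(\mathbf 0,\boldsymbol\Sigma_J)$, and put $\mathbf M_J=\mathbb E_J[\mathbf W\overline{\mathbf W}^T]$. With $\boldsymbol\delta_{il}=\mathbf a_i-\mathbf a_l$, Gaussian integration gives

$$\mathbf M_J=\frac1{m^2}\sum_{i,l=1}^m e^{-\frac12(y_i-y_l)^2-\frac12\boldsymbol\delta_{il}^T\boldsymbol\Sigma_J\boldsymbol\delta_{il}}\Big[\big(S(\mathbf a_i)+\boldsymbol\Sigma_J\boldsymbol\delta_{il}\big)\big(S(\mathbf a_l)-\boldsymbol\Sigma_J\boldsymbol\delta_{il}\big)^T+\boldsymbol\Sigma_J\Big]. \tag{4}$$

Given an integer $h\ge0$, our estimator is

$$\hat J\in\arg\max_{|J|\le h}\mathbf u^T\mathbf M_J\mathbf u,\qquad \hat{\mathbf x}=\mathcal P_G(\mathbf M_{\hat J}\mathbf u). \tag{5}$$

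For fixed $h$, this takes $O(m^2(n+n^h))$ operations and one projection. For $h=0$, it is a single projected power step with no tuning parameter.

By Lemma 1, the population counterpart of $\mathbf M_J$ is $\Lambda_J^2\,\mathbf x^*(\mathbf x^*)^T$, where $\Lambda_J^2=\mathbb E_J|\lambda|^2$. The main step is to bound this coefficient from below.

**Lemma 2.** *Suppose that Assumption 1 holds and $h\ge h_*$. Then $\max_{|J|\le h}\Lambda_J\ge c$, where $c>0$ depends only on $p_0$, $(K_t)$, $c_0$ and $h$.*

**Theorem 1.** *Suppose that Assumption 1 holds and $h\ge h_*$. For every $\beta\ge2$, with probability at least $1-e^{-\beta}$, the estimator (5) satisfies*

$$\|\hat{\mathbf x}-\mathbf x^*\|\le C\sqrt{\frac{k\log(3+Lrm)+h\log(n+1)+\beta}{m}}.$$

*The constant $C$ depends only on $p_0$, $(K_t)$, $c_0$ and $h$.*

**Remark 1.** We have $h_*=0$ in each of the following cases.

- *The function $\varphi$ has no real zero.* Every informative link is then covered. Examples are the Gaussian, Laplace, logistic and finite-variance Student densities.
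- *We have $\omega\sqrt{1-c_0^2}<\xi_0$.* This holds for every $p_0$ if some function $t\mapsto K_t(A)$ has a finite positive integral, since its Fourier transform is then nonzero near $0$ and $\omega=0$. All four links in the experiments of Chen and Liu (2024) have this property, with $A$ a bounded interval.
- *The function $\varphi$ has countably many zeros and $\Omega$ is uncountable.* A given $\mathbf b$ can then erase only countably many frequencies.

**Remark 2.** The constant $C$ comes from a compactness argument and is not explicit. It is uniform over $n$, $G$, $\mathbf u$ and $\mathbf x^*$. For a non-negative image with $\|\mathbf x^*\|_1\ge c_0\sqrt n$, one can take $\mathbf u=\mathbf 1/\sqrt n$.

## The Lower Bounds for Masked Links

We use $\mathbf u=\mathbf e_1$ and a generative model $G_s$ with

$$\mathcal R(G_s)=\{\mathbf x\in\mathcal S^{n-1}:x_1\ge c_0,\ \#\{j\ge2:x_j\ne0\}\le s\}.$$

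It has latent dimension $s$. For fixed $s$ and $c_0$, it has $Lr=O(n)$ and admits projection in linear time. Thus Theorem 1 reaches any fixed accuracy from $O(\log n)$ measurements.

A statistical query with tolerance $\tau$ specifies a function $\psi(\mathbf a,y)\in[-1,1]$ and receives any number within $\tau$ of its expectation. We say that a link has *bounded likelihood* if the laws $K_t$ have uniformly bounded densities with respect to one probability measure. This includes all finitely quantized observations and all bounded functions observed with Gaussian noise.

**Theorem 2.** *Let $p_0$ and the link satisfy Assumption 1. Suppose that the link has bounded likelihood and $h_*\ge1$. There is $\delta>0$ such that, for each $\tau>0$, there are $s$ and $C$ with the following property. For every large $n$, there is a distribution of signals in $\mathcal R(G_s)$ under which any algorithm making $Q$ queries of tolerance $\tau$, answered adversarially, achieves $\|\hat{\mathbf x}-\mathbf x^*\|\le\delta$ with probability at most $C(Qn^{-h_*}+n^{-1})$.*

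The next result applies to all algorithms. In the *noisy $h$-sparse parity* problem, one observes independent uniform signs $\varepsilon_2,\dots,\varepsilon_n$ and a sign $\ell$ with $\mathbb E[\ell\mid\boldsymbol\varepsilon]=\frac12\prod_{j\in J}\varepsilon_j$. The task is to find the unknown set $J$ of size $h$.

**Theorem 3.** *Suppose that $\xi_0<\infty$. For $h\ge1$, let $\omega=\xi_0\sqrt{h/(1-c_0^2)}$ and consider the binary link*

$$y\in\{\pm1\},\qquad\mathbb E[y\mid\mathbf a]=2^{-h-1}\cos(\omega\,\mathbf a^T\mathbf x^*).$$

*This link has $h_*=h$. Without knowledge of $J$, each noisy $h$-sparse parity sample can be converted, in expected time $O(n)$, into an exact sample of this SIM with signal*

$$\mathbf x^*=c_0\mathbf e_1+(\xi_0/\omega)\mathbf 1_J\in\mathcal R(G_h).$$

*Any estimate with error less than $\xi_0/(2\omega)$ reveals $J$ by rounding.*

Here elementary real operations, sampling from $p_0$ and evaluating $s_0$ have unit cost. Known algorithms for noisy sparse parity take time $n^{\Omega(h)}$ (Valiant 2015). Theorems 1 and 3 give the following criterion.

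**Corollary 1.** *Assume that there is no constant $C_0$ such that noisy $h$-sparse parity is solvable in time $O_h(n^{C_0})$ for every $h$. Fix $p_0$ and $c_0$ as in Assumption 1. The following are equivalent.*

1. *For every informative link, recovery to any fixed accuracy is possible in time polynomial in $n$ and $k\log(3+Lr)$, given $\mathcal P_G$, with an exponent independent of the link and the accuracy.*
2. *The function $\varphi$ has no real zero.*

**Remark 3.** In Theorem 3, the mean of $y$ remains zero under every shift of the index. The link therefore has no finite order at $\mathbf x^*$. This can happen arbitrarily close to the Gaussian. The equal mixture of $N(\pm\delta,1-\delta^2)$ is smooth, satisfies Assumption 1, and is strongly log-concave for small $\delta$, yet it has $\xi_0=\pi/(2\delta)$.

## Conclusion

Given a correlated initial vector, the first-order score and one projection recover a signal in the range of a generative model under every informative link. The size of the search before that projection is set by the zeros of the characteristic function and the spectrum of the link. Explicit bounds on the constant in Theorem 1 are left open.

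## Appendix: Proofs

Integration by parts gives

$$\mathbb E[e^{\mathrm i\mathbf v^T\mathbf a}S(\mathbf a)]=\mathrm i\mathbf v\,\Phi(\mathbf v). \tag{6}$$

In particular, $S(\mathbf a)$ has independent centered entries, so its sub-Gaussian norm is bounded independently of $n$. We write $Z=\mathbf a^T\mathbf x^*$ and $g_\theta(t)=\mathbb Ee^{\mathrm i\theta f(t,w)}$.

**Lemma 3.** *Let $X,Y$ be real random variables, with $Y$ sub-Gaussian and $\mathbb E[Ye^{\mathrm i\xi X}]=\mathrm i\xi\,\mathbb Ee^{\mathrm i\xi X}$ for all $\xi$. Then $X$ has an absolutely continuous density $p$ with $p'\in L^1$ and $0<p\le\mathbb E|Y|$ everywhere.*

*Proof.* The distributional derivative of the law of $X$ is the finite measure $-\mathbb E[Y;X\in dt]$. Hence $X$ has density $p(t)=-\mathbb E[Y;X\le t]$. The derivative measure is then absolutely continuous, which proves everything except positivity.

Suppose $p(t_0)=0$, and put $M(t)=\mathbb P(t_0<X\le t)$ for $t\ge t_0$. Sub-Gaussianity gives

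$$M'(t)=-\mathbb E[Y;t_0<X\le t]\le CM(t)\sqrt{\log(e/M(t))}.$$

Since $M(t_0)=0$ and $\int_0^1 dM/(M\sqrt{\log(e/M)})=\infty$, we get $M\equiv0$. The same argument applies to the left of $t_0$, a contradiction. ∎

### Proof of Lemma 1

For $\mathbf d\in\mathbb R^n$, consider the complex measure

$$\mathbb E\big[e^{\mathrm i\mathbf v^T\mathbf a}\,\mathbf d^T(S(\mathbf a)-\mathrm i\mathbf v);\ Z\in dt\big].$$

By (6), its Fourier transform is $\mathrm i\xi\langle\mathbf d,\mathbf x^*\rangle\Phi(\xi\mathbf x^*+\mathbf v)$. It therefore vanishes when $\mathbf d\perp\mathbf x^*$. Integrating $g_\theta$ against it proves the lemma. ∎

We also record the case $\mathbf d=\mathbf x^*$. By (6) and Lemma 3, the density of $Z$ is bounded by a constant depending only on $p_0$. The measure thus has a density $q_{\mathbf v}$, and

$$\lambda(\theta,\mathbf v)=\int g_\theta\,q_{\mathbf v},\qquad \hat q_{\mathbf v}(\xi)=\mathrm i\xi\,\Phi(\xi\mathbf x^*+\mathbf v). \tag{7}$$

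The Jensen, Cauchy–Schwarz and Chebyshev inequalities give

$$\|q_{\mathbf v}\|_{L^1}+\|q_{\mathbf v}\|_{L^2}\le C(1+\|\mathbf v\|),\qquad \int_{|t|>T}|q_{\mathbf v}|\le\frac{C(1+\|\mathbf v\|)}{T}. \tag{8}$$

### Proof of Lemma 2

**Step 1: Splitting the signal.** Fix a positive integer $N$. Put $\epsilon=1/N$ and $H=\{j:|u_j|>\epsilon\}$. Let

$$\gamma=\langle\mathbf x^*,\mathbf u_{H^c}\rangle/\|\mathbf u_{H^c}\|^2$$

if $\|\mathbf u_{H^c}\|>\sqrt\epsilon$, and let $\gamma=0$ otherwise. Define

$$\mathbf z^\emptyset=\mathbf x_H^*+\gamma\mathbf u_{H^c},\qquad\mathbf b^\emptyset=\mathbf x^*-\mathbf z^\emptyset.$$

Then $|\gamma|\le\epsilon^{-1/2}$. The vector $\mathbf b^\emptyset$ vanishes on $H$, is orthogonal to $\mathbf z^\emptyset$, and satisfies $|\langle\mathbf b^\emptyset,\mathbf u\rangle|\le\sqrt\epsilon$. Consequently,

$$\|\mathbf z^\emptyset\|\ge c_0-\sqrt\epsilon,\qquad\|\mathbf b^\emptyset\|^2=1-\|\mathbf z^\emptyset\|^2. \tag{9}$$

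For $|J|\le h$, set $\mathbf b^J=\mathbf b^\emptyset_{J^c}$ and $\mathbf z^J=\mathbf x^*-\mathbf b^J$. Then $\|\mathbf z^J\|\le2$, and $\mathbf z^J-\gamma\mathbf u$ is supported on $H\cup J$. Since $|z_j^\emptyset|\le\sqrt\epsilon$ off $H$, and $\langle\mathbf z^J,\mathbf b^J\rangle=-\langle\mathbf z^\emptyset,\mathbf b_J^\emptyset\rangle$, we have

$$\max_{j:\,b_j^J\ne0}|z_j^J|\le\sqrt\epsilon,\qquad|\langle\mathbf z^J,\mathbf b^J\rangle|\le\sqrt{h\epsilon},\qquad\|\mathbf z^J\|^2\ge\|\mathbf z^\emptyset\|^2-2\sqrt{h\epsilon}. \tag{10}$$

We claim that there is one $N$ such that every admissible $(n,\mathbf x^*,\mathbf u)$ admits $J,\theta,\alpha$ with

$$|J|\le h,\qquad|\theta|,|\alpha|\le N,\qquad|\lambda(\theta,\alpha\mathbf z^J)|\ge1/N. \tag{11}$$

Suppose otherwise, and choose a counterexample for each $N$. In Steps 2–4, limits are taken as $N\to\infty$ along subsequences.

**Step 2: Choosing $J$.** Relabel the coordinates so that $|b_j^\emptyset|$ is non-increasing, and pad with zeros. We may assume $b_j^\emptyset\to\bar b_j$ for every $j$. By (9), $\|\bar{\mathbf b}\|^2\le1-c_0^2$. By (2), there is $\xi_1\in\Omega$ for which

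$$J=\{j:\varphi(\xi_1\bar b_j)=0\}$$

has at most $h$ elements. For $j\in J$ we have $\bar b_j\neq0$, so $J\subseteq[n]$ for large $N$. Write $\mathbf z=\mathbf z^J$ and $\mathbf b=\mathbf b^J$.

By (9) and (10), $\liminf\|\mathbf z\|\ge c_0$. By tightness, we may assume

$$\big(\mathbf z^T\mathbf a,\ \mathbf z^TS(\mathbf a)/\|\mathbf z\|^2\big)\Rightarrow(X,Y),\qquad\mathbf b^T\mathbf a\Rightarrow B.$$

By (6) and uniform sub-Gaussianity, $(X,Y)$ satisfies the hypotheses of Lemma 3. Let $p>0$ be the density of $X$. Since $\mathbb EB^2\le1$, the characteristic function $\varphi_B$ is $C^2$.

We have $|b_j|\le j^{-1/2}$, and $|\varphi(t)|\ge1-t^2/2\ge e^{-t^2}$ for $|t|\le1$. Therefore

$$|\varphi_B(\xi_1)|\ge e^{-\xi_1^2}\prod_{j\le\xi_1^2,\ j\notin J}|\varphi(\xi_1\bar b_j)|>0. \tag{12}$$

**Step 3: Asymptotic independence.** We show that, for fixed $\xi,\xi'$,

$$\Phi(\xi\mathbf b+\xi'\mathbf z)-\Phi(\xi\mathbf b)\Phi(\xi'\mathbf z)\to0. \tag{13}$$

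Coordinates with $b_j=0$ contribute the same factor to both products.

There are at most $\epsilon^{-1/4}$ coordinates with $|b_j|>\epsilon^{1/8}$. Since $\varphi$ is 1-Lipschitz, (10) shows that they contribute $O(\epsilon^{1/4})$ to the difference. They also contribute $O(\epsilon^{1/4})$ to $\langle\mathbf z,\mathbf b\rangle$.

On the remaining coordinates, both $b_j$ and $z_j$ tend to zero uniformly. Since $\log\varphi(t)=-t^2/2+o(t^2)$, the logarithm of the ratio of the two products over these coordinates is $-\xi\xi'\sum b_jz_j+o(1)$. This tends to zero by (10), proving (13).

**Step 4: The contradiction.** Fix $\theta$ and $\alpha$. By (7) and (13),

$$\hat q_{\alpha\mathbf z}(\xi)\to\mathrm i\xi\,\varphi_B(\xi)\,\hat p(\xi+\alpha).$$

The limit is the Fourier transform of the convolution of $-(p(t)e^{\mathrm i\alpha t})'$ with the law of $B$. By the first bound in (8), $q_{\alpha\mathbf z}$ converges to this function weakly in $L^2$. By the second, the convergence holds against every bounded measurable function.

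Put $F(t)=\mathbb Eg_\theta(t+B)$. Since (11) fails along our sequence, we obtain

$$\int F(t)\,(p(t)e^{\mathrm i\alpha t})'\,dt=0\qquad\text{for every }\alpha.$$

Equivalently, $(Fp)'=Fp'$ in distributions. Thus $Fp$ has an absolutely continuous version. Since $p>0$, the quotient rule shows that $F$ is constant almost everywhere.

We now use the division argument of Wiener (1932). By (12) and the definition of $\Omega$, there is $\hat\eta\in C_c^\infty$, supported away from $0$ and from the zeros of $\varphi_B$, with $\int\eta(t)K_t\,dt\ne0$. The function $\hat\eta/\varphi_B\in C_c^2$ is the Fourier transform of some $\eta_1\in L^1$ with $\int\eta_1=0$. Since $\eta$ is the convolution of $\eta_1$ with the law of $B$,

$$\int g_\theta\,\eta=\int F\,\eta_1=0.$$

This holds for every $\theta$, so the nonzero measure $\int\eta(t)K_t\,dt$ has zero Fourier transform. This contradiction proves (11).

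**Step 5: From one frequency to $\Lambda_J$.** Fix $N$ as in (11). For a given instance, take $J$, $\theta_0$ and $\mathbf v_0=\alpha\mathbf z^J$ satisfying (11). By Cauchy–Schwarz,

$$|\lambda(\theta,\mathbf v)-\lambda(\theta_0,\mathbf v_0)|\le C(1+\|\mathbf v_0\|)\Big(\|\mathbf v-\mathbf v_0\|+\big\|\min\{2,|\theta-\theta_0||y|\}\big\|_{L^2}\Big).$$

The laws of $y$ are tight uniformly over instances, because for every $T>0$,

$$\mathbb P(|y|>A)\le T^{-2}+C\int_{-T}^T\mathbb P(|f(t,w)|>A)\,dt.$$

Hence there is $\delta>0$, independent of the instance, such that $|\lambda(\theta,\mathbf v)|\ge1/(2N)$ whenever $|\theta-\theta_0|\le\delta$ and $\|\mathbf v-\mathbf v_0\|\le\delta$.

It remains to bound the probability of this event under $\mathbb E_J$. Write $\mathbf v=\zeta\mathbf u+\mathbf v'$, where $\zeta\sim N(0,1)$ and $v_j'\sim N(0,u_j^4+\mathbf 1_J(j))$ are independent. Put

$$\epsilon'=\min\{\epsilon,\delta/4\},\qquad I=J\cup\{j:|u_j|>\epsilon'\}.$$

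Since $\mathbb E\|\mathbf v'_{I^c}\|^2\le\epsilon'^2$, we have $\|\mathbf v'_{I^c}\|\le\delta/2$ with probability at least $3/4$.

By Step 1, $\mathbf v_0$ is a bounded multiple of $\mathbf u$ plus a bounded vector supported on $I$. The Gaussian vector $(\theta,\zeta,(v_j')_{j\in I})$ has at most $2+h+\epsilon'^{-2}$ independent coordinates, with variances in $[\epsilon'^4,2]$. The event

$$|\theta-\theta_0|\le\delta,\qquad\|\zeta\mathbf u+\mathbf v_I'-\mathbf v_0\|\le\delta/2$$

therefore has probability bounded below uniformly over instances. It is independent of $\mathbf v'_{I^c}$, so $\Lambda_J\ge c$. ∎

### Proof of Theorem 1

Let $D=k\log(3+Lrm)+h\log(n+1)+\beta$ and $\epsilon=\sqrt{D/m}$. Since the error is at most $2$, we may assume that $\epsilon$ is smaller than a suitable constant. Define

$$\mathcal D=\{\mathbf u\}\cup\left\{\frac{\mathbf x-\mathbf x^*}{\max\{\|\mathbf x-\mathbf x^*\|,m^{-1/2}\}}:\mathbf x\in\mathcal R(G)\right\}.$$

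This set lies in the unit ball and contains $\mathbf 0$. Apart from $\mathbf u$, it is an $L\sqrt m$-Lipschitz image of $B^k(r)$. Its covering number at scale $t$ is thus at most $1+(1+2Lr\sqrt m/t)^k$.

For fixed $(\theta,\mathbf v)$, put

$$E(\theta,\mathbf v)=\sup_{\mathbf d\in\mathcal D}\big|\mathbf d^T(\mathbf W(\theta,\mathbf v)-\lambda(\theta,\mathbf v)\mathbf x^*)\big|.$$

The real and imaginary parts of this centered process have increments with sub-Gaussian norm at most $C(1+\|\mathbf v\|)\|\mathbf d-\mathbf d'\|/\sqrt m$. Dudley's entropy bound in its tail form (Vershynin 2018, Theorem 8.1.6) gives

$$\|E(\theta,\mathbf v)\|_{L^D}\le C(1+\|\mathbf v\|)\epsilon.$$

Let $E_J=(\mathbb E_JE^2)^{1/2}$. Since $D\ge2$ and $\operatorname{tr}\boldsymbol\Sigma_J\le2+h$, Minkowski's inequality gives $\|E_J\|_{L^D}\le C\epsilon$. Apply Markov's inequality and a union bound over at most $(n+1)^h$ sets. With probability at least $1-e^{-\beta}$, we have $E_J\le C\epsilon$ for every $|J|\le h$.

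Also $\Lambda_J\le C$. On this event, Cauchy–Schwarz gives, for all such $J$ and all $\mathbf d\in\mathcal D$,

$$\big|\mathbf d^T\mathbf M_J\mathbf u-\Lambda_J^2\langle\mathbf d,\mathbf x^*\rangle\langle\mathbf u,\mathbf x^*\rangle\big|\le2\Lambda_JE_J+E_J^2\le C\epsilon. \tag{14}$$

Taking $\mathbf d=\mathbf u$ and using Lemma 2, we get $\Lambda_{\hat J}^2\ge c^2-2C\epsilon/c_0^2\ge c^2/2$.

Let $\Delta=\|\hat{\mathbf x}-\mathbf x^*\|$. If $\Delta<m^{-1/2}$, we are done. Otherwise, $\mathbf d=(\hat{\mathbf x}-\mathbf x^*)/\Delta$ belongs to $\mathcal D$ and satisfies $\langle\mathbf d,\mathbf x^*\rangle=-\Delta/2$. Projection onto a subset of the sphere maximizes the inner product, so (14) yields

$$0\le\mathbf d^T\mathbf M_{\hat J}\mathbf u\le-c^2c_0\Delta/4+C\epsilon.$$

This is the required bound. ∎

### Construction of $G_s$

Generative models of sparse vectors go back to Kamath, Price, and Karmalkar (2020) and Liu and Scarlett (2020). We use the following variant.

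Let $\Gamma(t)=\sin(t)\mathbf e_j$ for $t\in[2\pi j,2\pi(j+1)]$ and $2\le j\le n$, and let $\Gamma(t)=\mathbf 0$ elsewhere. For $\mathbf t\in B^s(2\pi(n+1)\sqrt s)$, let $\mathbf b$ be the projection of $\sum_{i\le s}\Gamma(t_i)$ onto the ball of radius $\sqrt{1-c_0^2}$. Set

$$G_s(\mathbf t)=\sqrt{1-\|\mathbf b\|^2}\,\mathbf e_1+\mathbf b.$$

This map is $\sqrt s/c_0$-Lipschitz and has the stated range. To project onto the range, keep the $s$ entries of largest magnitude among coordinates $2,\dots,n$, and optimize the angle with $\mathbf e_1$.

### Proof of Theorem 2

Let $\mathbf b$ attain (2), ordered so that $b_1\ne0$, and put $\delta=|b_1|/2$. Let $\kappa(\cdot\mid t)\le C_1$ be the density of $K_t$ with respect to the probability measure $\pi$. Take independent $y\sim\pi$ and $A_0,A_1,\ldots\sim p_0$. Define

$$Z_\infty=\sqrt{1-\|\mathbf b\|^2}\,A_0+\sum_{j\ge1}b_jA_j,\qquad\mathcal L_\infty=\kappa(y\mid Z_\infty).$$

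Define $Z_s$ and $\mathcal L_s$ in the same way, with $\mathbf b$ replaced by $\mathbf b_{[s]}$.

**Small sets of coordinates carry no information.** Let $J$ be a set of fewer than $h_*$ positive integers, and let $B=\sum_{j\ge1,\,j\notin J}b_jA_j$. By (2), $\varphi_B$ vanishes on $\Omega$. For a Borel set $A$, we claim that $F(t)=\mathbb EK_{t+B}(A)$ is constant almost everywhere. This is an instance of the Beurling–Pollard lemma, and we include the argument.

Take $\hat\eta\in C_c^\infty(\mathbb R\setminus\{0\})$. Then $\hat\eta\varphi_B\in C_c^1$ vanishes on the closed set $\Omega\cup\{0\}$. Soft-threshold its real and imaginary parts and then mollify. This expresses it as an $H^1$ limit of functions in $C_c^\infty$ supported off that set.

The inverse Fourier transforms of these functions integrate to zero against $K_t(A)$, by the definition of $\Omega$ and a partition of unity. They converge in $L^1$ to the convolution of $\eta$ with the law of $B$. Hence $\int F\eta=0$. The bounded function $F$ therefore has Fourier transform supported at $0$, which proves the claim.

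The coefficient of $A_0$ is at least $c_0$, so $Z_\infty-B$ has a density. It follows that

$$\mathbb E[\mathcal L_\infty\mid y,A_0,(A_j)_{j\in J}]=\mathbb E[\mathcal L_\infty\mid y].$$

Thus, conditionally on $(y,A_0)$, the Hoeffding decomposition of $\mathcal L_\infty$ in $(A_j)_{j\ge1}$ has no components of orders $1,\dots,h_*-1$.

**Truncation.** We have $Z_s\to Z_\infty$ in $L^2$, and these variables have unit variance and uniformly bounded densities. Approximating $t\mapsto\kappa(\cdot\mid t)\in L^2(\pi)$ locally in $L^2$ by bounded continuous maps gives $\mathcal L_s\to\mathcal L_\infty$ in $L^2$. Fix $s\ge h_*$ such that the components of $\mathcal L_s$ of orders $1,\dots,h_*-1$ have total $L^2$ norm at most $\tau/2$.

**Counting.** Choose a uniformly random injection $\sigma:[s]\to\{2,\dots,n\}$. Let the signal have entry $b_j$ at $\sigma(j)$, first entry $\sqrt{1-\|\mathbf b_{[s]}\|^2}$, and all other entries zero.

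For a query $\psi$, let $\psi_I$ be its Hoeffding components in $a_2,\dots,a_n$ under $p_0^{\otimes n}\otimes\pi$, conditionally on $(y,a_1)$. Then $\sum_I\|\psi_I\|_{L^2}^2\le1$. Define the default answer as the inner product of $\psi$ with the order-zero component of $\mathcal L_s$. This answer does not depend on $\sigma$. It differs from the true expectation by at most

$$\frac\tau2+C_1\Big(\sum_{J\subseteq[s],\,|J|\ge h_*}\|\psi_{\sigma(J)}\|_{L^2}^2\Big)^{1/2}.$$

The expectation of the sum over $\sigma$ is at most

$$\sum_{l=h_*}^s\binom sl\Big/\binom{n-1}l=O(n^{-h_*}).$$

By Markov's inequality, the default answer is invalid with probability $O(n^{-h_*})$.

Let the adversary give the default answer whenever it is valid. Condition on the internal randomness of the algorithm, and consider its run with default answers. Except with probability $O(Qn^{-h_*})$, this is the actual run. Its output does not depend on $\sigma$. Success requires $\|\hat{\mathbf x}\|\le2$ and $|\hat x_{\sigma(1)}|\ge\delta$, which has probability at most $4/(\delta^2(n-1))$. ∎

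### Proof of Theorem 3

Here $\Omega=\{\pm\omega\}$. The bound (3) gives $h_*\le h$, and a vector with $h$ entries equal to $\xi_0/\omega$ gives equality.

Given a parity sample $(\boldsymbol\varepsilon,\ell)$, independently draw $\alpha$ uniformly from $[0,2\pi]$ and $a_1$ from $p_0$. For $j\ge2$, draw $a_j$ independently from the density

$$p_0(t)\big(1+\varepsilon_j\cos(\xi_0t+\alpha)\big).$$

This integrates to one because $\varphi(\xi_0)=0$. Rejection sampling from $p_0$ produces a draw in two trials on average.

Averaging over $\boldsymbol\varepsilon$ shows that $\mathbf a$ has i.i.d. entries with density $p_0$ and is independent of $\alpha$. Given $(\mathbf a,\alpha)$, the signs $\varepsilon_j$ are independent with means $\cos(\xi_0a_j+\alpha)$.

Let $y$ be $\ell$ multiplied by a fresh random sign with mean $\cos(h\alpha-\omega c_0a_1)$. Only the frequencies $\pm h$ of the product below survive integration in $\alpha$, so

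$$\begin{aligned}
\mathbb E[y\mid\mathbf a]&=\frac12\,\mathbb E_\alpha\Big[\cos(h\alpha-\omega c_0a_1)\prod_{j\in J}\cos(\xi_0a_j+\alpha)\Big]\\
&=2^{-h-1}\cos\Big(\omega c_0a_1+\xi_0\sum_{j\in J}a_j\Big)=2^{-h-1}\cos(\omega\,\mathbf a^T\mathbf x^*).
\end{aligned}$$

Since $y$ is a sign, this determines its conditional law. ∎

### Proof of Proposition 1

Put $\psi(t)=t^2+\mathbb E[e^{\mathrm ita}s_0(a)^2]/\varphi(t)$, where $a\sim p_0$. For $\mathbf v\in\mathbb R^2$, identity (6) gives

$$\mathbb E[e^{\mathrm i\mathbf v^T\mathbf a}S(\mathbf a)S(\mathbf a)^T]=\Phi(\mathbf v)\big(\mathrm{Diag}(\psi(v_1),\psi(v_2))-\mathbf v\mathbf v^T\big).$$

If $\psi$ were a constant $c$, Fourier uniqueness would give $p_0''=p_0s_0^2-cp_0$ in distributions. Since $p_0>0$ by Lemma 3, this implies $s_0'=c$, so $p_0$ would be Gaussian. By continuity, we can therefore choose nonzero $v_1,v_2$ with $\psi(v_1)\ne\psi(v_2)$.

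Set $\mathbf x^*=\mathbf v/\|\mathbf v\|$ and $f(t,w)=\cos(\|\mathbf v\|t+\alpha)$. Then

$$\mathbb Ef''=-\|\mathbf v\|^2\,\mathrm{Re}\big(e^{\mathrm i\alpha}\Phi(\mathbf v)\big),$$

which is positive on an open interval of phases $\alpha$. The vector $\mathbf x^*$ is an eigenvector of $\mathbb E[yS(\mathbf a)S(\mathbf a)^T]$ only if

$$\mathrm{Re}\big[e^{\mathrm i\alpha}\Phi(\mathbf v)(\psi(v_1)-\psi(v_2))\big]=0.$$

This holds for only two phases modulo $2\pi$. Any other phase in the interval proves the proposition. ∎

## References

Blum, A.; Furst, M.; Jackson, J.; Kearns, M.; Mansour, Y.; and Rudich, S. 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*.

Bruna, J.; Pillaud-Vivien, L.; and Zweig, A. 2023. On single index models beyond Gaussian data. arXiv:2307.15804.

Chen, J.; and Liu, Z. 2024. Efficient algorithms for non-Gaussian single index models with generative priors. In *AAAI*.

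Chen, S.; Wu, B.; Lu, M.; Yang, Z.; and Wang, T. 2025. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. In *ICLR*. arXiv:2606.15219.

Cornacchia, E.; Mikulincer, D.; and Mossel, E. 2025. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

Damian, A.; Pillaud-Vivien, L.; Lee, J. D.; and Bruna, J. 2024. Computational-statistical gaps in Gaussian single-index models. In *COLT*.

Joshi, N.; Misiakiewicz, T.; and Srebro, N. 2024. On the complexity of learning sparse functions with statistical and gradient queries. In *NeurIPS*.

Kamath, A.; Price, E.; and Karmalkar, S. 2020. On the power of compressed sensing with generative models. In *ICML*.

Liu, Z.; Liu, J.; Ghosh, S.; Han, J.; and Scarlett, J. 2022. Generative principal component analysis. In *ICLR*.

Liu, Z.; and Scarlett, J. 2020. Information-theoretic lower bounds for compressive sensing with generative models. *IEEE Journal on Selected Areas in Information Theory*, 1(1): 292–303.

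Shamir, O. 2018. Distribution-specific hardness of learning neural networks. *Journal of Machine Learning Research*, 19.

Song, M. J.; Zadik, I.; and Bruna, J. 2021. On the cryptographic hardness of learning single periodic neurons. In *NeurIPS*.

Valiant, G. 2015. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2).

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Wei, X.; Yang, Z.; and Wang, Z. 2019. On the statistical rate of nonlinear recovery in generative models with heavy-tailed data. In *ICML*.

Wiener, N. 1932. Tauberian theorems. *Annals of Mathematics*, 33(1): 1–100.

Yang, Z.; Balasubramanian, K.; and Liu, H. 2017. High-dimensional non-Gaussian single index models via thresholded score function estimation. In *ICML*.

Yang, Z.; Balasubramanian, K.; Wang, Z.; and Liu, H. 2017. Learning non-Gaussian multi-index model via second-order Stein's method. In *NeurIPS*.

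Young, R. 2026. When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027.

Zhu, Y.; and Zeng, P. 2006. Fourier methods for estimating the central subspace and the central mean subspace in regression. *Journal of the American Statistical Association*, 101(476): 1638–1651.
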